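# GENERIC RIGIDITY IN DIRICHLET BOUNDARY CONTROL OF THE MULTIDIMENSIONAL WAVE EQUATION UNDER TWO-SIDED POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation in a bounded $C^2$ domain of $\mathbb R^N$, $N\ge2$, with $L^2$ Dirichlet controls on the whole boundary and state constraints $a\le y\le b$, where $a,b$ are bounded and continuous. Such constraints can leave the controller no choice at all. Every continuous trajectory staying uniformly away from the bounds is approximated in $L^2\times H^{-1}$, uniformly in time, by feasible trajectories whose initial states admit no other feasible control. For the homogeneous equation with constant bounds, on an infinite horizon or in a convex domain, a Baire generic feasible initial state admits exactly one feasible control. In the convex case, with a finite horizon and a quadratic cost, every feasible control is therefore a strong limit of optimal controls for nearby smooth, strictly feasible initial states. We also show that a generic bounded continuous wave cannot be brought to rest, in any time, with a bounded state.

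**Key Words.** Optimal control, Wave equation, Dirichlet boundary controls, Pointwise state constraints, Constrained controllability, Baire category.

**AMS Classification.** Primary 49K40, 93B05, Secondary 49J20, 93C20, 35L05.

## 1 Introduction

We investigate how much freedom pointwise state constraints leave to a Dirichlet boundary control of the wave equation. Let $\Omega\subset\mathbb R^N$ be a bounded domain with $C^2$ boundary $\Gamma$, and let $0<T\le\infty$. The state is governed by

$$
\begin{cases}
y_{tt}-\Delta y=f & \text{in } Q:=\Omega\times]0,T[,\\
y=u & \text{on } \Sigma:=\Gamma\times]0,T[,\\
y(0)=y_0,\quad y_t(0)=y_1 & \text{in }\Omega,
\end{cases}\tag{1.1}
$$

with $(y_0,y_1)\in L^2(\Omega)\times H^{-1}(\Omega)$ and a locally square integrable control $u$. Given a cost $J$, the associated optimal control problem is

$$
\inf\{J(y,u)\mid (y,u)\text{ satisfies (1.1)},\ \ a\le y\le b\ \text{ a.e. in }Q\}.\tag{P}
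$$

For *parabolic* equations, Dirichlet control under such constraints is treated in [1, 13]. Mordukhovich and Raymond [12] took up the hyperbolic case and proved an existence theorem and an integral maximum principle. They require the state constraint set to have nonempty interior in $C([0,T];L^2(\Omega))$, which excludes the bounds in (P). Other work on state-constrained hyperbolic problems concerns distributed controls [7, 15] or assumes compactness of the control-to-state map [3].

Without constraints, (1.1) is exactly controllable in large time [10], and the constrained results that we know of suggest that a long horizon makes up for the constraints. Pighin and Zuazua [14] connect trajectories that are sufficiently smooth in time by nonnegative controls, and regular positive steady states by nonnegative states. Ervedoza [6] treats linear projection constraints. It is classical that the multidimensional wave equation is badly behaved in $L^\infty$ [11]. However, this only means that *some* controls produce large states. It leaves open whether a well-chosen control can modify a bounded wave while respecting the bounds.

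We show that for $N\ge2$ this is typically impossible. Take, for instance, $f=0$, $T=\infty$, and the constraint $|y|\le1$. We prove that a generic feasible trajectory $y$ satisfies

$$
\|z\|_{L^\infty(O)}=1+\|z-y\|_{L^\infty(O)}\tag{1.2}
$$

for *every* bounded trajectory $z$ with the same initial state and *every* nonempty open set $O\subset Q$. Thus any change of the control violates the constraint by exactly the amplitude of its own effect. For such an initial state the feasible set of (P) is a single point, and the optimal control does not depend on the cost. These trajectories are discontinuous, but they make (P) unstable even along smooth, strictly feasible data. The same construction disproves state-constrained null controllability for continuous waves.

The proof adds to a given trajectory a wave that is small in $L^2$ and almost touches a bound on a small set. This wave consists of many resonant components with different directions. Each component is very large at certain places, where it is cancelled by the others. The amplitudes of the components are carried along rays, so boundedness forces an overdetermined system of transport equations, whose solutions are fixed by their initial values. The main difficulty is that the controller might restore the cancellations with waves in other directions. We exclude this by an algebraic construction of frequency groups in which all characteristic vectors are accounted for.

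Several ingredients are borrowed. Profiles on high-dimensional tori are standard in multiphase geometric optics [8]. Lemma 4.3 adapts additive secret sharing [2]. The final category argument follows the pattern used for differential inclusions [5], and (1.2) resembles the Daugavet equation [4]. We have not found the construction of Sections 4–6, or its consequences, in the literature. It uses both the constant coefficients and the two-sidedness of the bounds, and we make no claim without them.

Section 2 lists the assumptions and states the results. Section 3 collects facts on weak solutions. Section 4 contains the algebraic construction, Section 5 converts it into oscillating profiles, and Section 6 builds the perturbing waves. The main theorems are proved in Section 7.

## 2 Standing Assumptions and Main Results

We begin with the **Notation**. Put $\Box:=\partial_t^2-\Delta$ and $\mathcal H:=L^2(\Omega)\times H^{-1}(\Omega)$. The letter $S$ always denotes a finite number with $0<S\le T$, and $Q_S:=\Omega\times]0,S[$, $\Sigma_S:=\Gamma\times]0,S[$.

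A *trajectory* is a weak solution of (1.1) with some initial state $(y_0,y_1)\in\mathcal H$ and some control $u$ belonging to $L^2(\Sigma_S)$ for all $S$. A trajectory determines its *data* $(y_0,y_1,u)$; see Section 3. Convergence (or weak convergence) of trajectories means convergence (or weak convergence) of their data in $\mathcal H\times L^2(\Sigma_S)$ for all $S$.

A trajectory and its control are *feasible* if $a\le y\le b$ a.e. in $Q$. We write $\mathcal K$ for the set of feasible trajectories and $\mathcal V\subset\mathcal H$ for the set of their initial states. Both are completely metrizable, as shown in Section 3. Finally, $Z_S$ is the space of essentially bounded weak solutions on $Q_S$ with zero source, zero initial state, and arbitrary control. Its elements are the bounded effects of changing the control.

**Definition 2.1 (regular and rigid trajectories).** *A trajectory $y$ is* REGULAR *if it is continuous in the open cylinder $Q$ and $a+\delta\le y\le b-\delta$ for some $\delta>0$. A trajectory $y\in\mathcal K$ is* RIGID *if*

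$$
\operatorname*{ess\,sup}_O\,(y+d-b)=\operatorname*{ess\,sup}_O d,\qquad
\operatorname*{ess\,inf}_O\,(y+d-a)=\operatorname*{ess\,inf}_O d\tag{2.1}
$$

*for every $S$, every $d\in Z_S$, and every nonempty open set $O\subset Q_S$.*

Suppose that $y$ is rigid and that a solution $z$ with the same initial state satisfies $a\le z\le b$ in $Q_S$. Applying (2.1) to $d=z-y$ gives $z=y$ in $Q_S$. Hence *the initial state of a rigid trajectory admits exactly one feasible control, on the horizon $T$ and on every shorter one.* For $-a=b=1$, (2.1) implies (1.2).

We use the following **Standing Assumptions**.

**(A1)** $N\ge2$, and $\Omega$ is a bounded domain with $C^2$ boundary.

**(A2)** $f\in L^1(0,S;H^{-1}(\Omega))$ for all $S$, and $a,b$ are bounded continuous functions on $Q$.

**(A3)** $\mathcal K$ is nonempty, and the regular trajectories are dense in $\mathcal K$.

**(A4)** $T<\infty$ and $J(y,u)=J_0(y)+\int_\Sigma u^2\,dsdt$, where $J_0$ is convex and continuous on $C([0,T];L^2(\Omega))$.

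By Proposition 3.4, (A3) holds when $f=0$, $a<b$ are constants, and either $T=\infty$ or $\Omega$ is convex.

**Theorem 2.2 (trapping of regular trajectories).** *Assume (A1) and (A2). For every regular trajectory $w$ and every $\varepsilon>0$ there is a rigid trajectory $y$ such that*

$$
\sup_{0\le t<T}\|(y(t)-w(t),\,y_t(t)-w_t(t))\|_{\mathcal H}\le\varepsilon .
$$

*Moreover, the controls of $y$ and $w$ differ by at most $\varepsilon$ in $L^2(\Gamma\times I)$ for every interval $I\subset]0,T[$ of length at most one.*

For example, let $f=0$, $-a=b=1$, $T=\infty$, and $w\equiv1/2$. A plane wave brings $w$ to rest within the bounds. Hence the minimal value of $\int_{Q_S}y^2+\int_{\Sigma_S}u^2$ from this initial state stays bounded as $S\to\infty$. By Theorem 2.2, there are feasible initial states arbitrarily close to it for which this value grows linearly in $S$.

**Theorem 2.3 (generic uniqueness of feasible controls).** *Assume (A1)–(A3). The set of rigid trajectories contains a dense $G_\delta$ subset of $\mathcal K$, and the set of their initial states contains a dense $G_\delta$ subset of $\mathcal V$.*

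**Theorem 2.4 (instability of optimal controls).** *Assume (A1)–(A4), and let $\mathcal K_0$ be any dense subset of $\mathcal K$. Problem (P) has a unique solution for each initial state in $\mathcal V$. Every $y\in\mathcal K$ is a limit of optimal trajectories whose initial states are those of elements of $\mathcal K_0$. In particular, the optimal value, as a function on $\mathcal V$, is discontinuous at every state admitting more than one feasible control.*

If $f=0$, the bounds are constant, and $\Omega$ is convex, one may take for $\mathcal K_0$ the regular trajectories of class $C^\infty(\overline Q)$.

**Theorem 2.5 (loss of null controllability).** *Assume (A1), $f=0$, and $T=\infty$. Let $\mathcal E$ be the Banach space of trajectories that are bounded and continuous on $\overline\Omega\times[0,\infty[$, with the supremum norm. For every $y$ in a dense $G_\delta$ subset of $\mathcal E$ and every $S$, each solution $z$ with the initial state of $y$ and with $z(S)=z_t(S)=0$ is essentially unbounded in $Q_S$.*

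In particular, arbitrarily small continuous waves may be impossible to stop, however generous the bounds are. The four theorems are proved in Section 7.

**Remark 2.6 (one space dimension).** The restriction $N\ge2$ is necessary. Let $\Omega=]0,\ell[$, $f=0$, $T=\infty$, and let $a<b$ be constants. Write a feasible trajectory as $y^+(t-x)+y^-(t+x)$. For a.e. $(x_0,t_0)\in Q$ with $t_0>\ell$, the function

$$
y^+(\min\{t-x,\,t_0-x_0\})+y^-(\min\{t+x,\,t_0+x_0\})
$$

is again a feasible trajectory, because the two minima are the characteristic coordinates of a point of $Q$. It has the same initial state and is constant for large $t$. A travelling front then leads to any other constant in $[a,b]$.

## 3 Weak Solutions and Density of Regular Trajectories

**Definition 3.1 (weak solutions).** *A function $y$ with $(y,y_t)\in C([0,S];\mathcal H)$ is a* WEAK SOLUTION *of (1.1) on $Q_S$ if*

$$
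\int_{Q_S}y\,\Box z=\int_0^S\langle f,z\rangle\,dt+\langle y_1,z(0)\rangle-\int_\Omega y_0z_t(0)-\int_{\Sigma_S}u\,\frac{\partial z}{\partial\nu}\tag{3.1}
$$

*for every finite energy function $z$ with $\Box z\in L^1(0,S;L^2(\Omega))$, $z=0$ on $\Sigma_S$, and $z(S)=z_t(S)=0$. A weak solution on $Q$ is one on every $Q_S$.*

The following result is due to Lasiecka, Lions, and Triggiani [9]; see also [12, Theorem 3.2].

**Theorem 3.2 (well-posedness).** *For $(f,y_0,y_1,u)\in L^1(0,S;H^{-1}(\Omega))\times\mathcal H\times L^2(\Sigma_S)$ there is a unique weak solution, and $(y,y_t)\in C([0,S];\mathcal H)$ depends linearly and continuously on $(f,y_0,y_1,u)$.*

Let $\mathcal D_S$ be the space of restrictions to $Q_S$ of functions in $C_c^\infty(\Omega\times]-\infty,S[)$. By (3.1),

$$
\int_{Q_S}d\,\Box\chi=0\quad\text{for all } d\in Z_S,\ \chi\in\mathcal D_S.\tag{3.2}
$$

**Lemma 3.3 (recovery of the data).** *Let $y$ be a weak solution on $Q_S$.*

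(i) *One has $\|u\|_{L^\infty(\Sigma_S)}\le\|y\|_{L^\infty(Q_S)}$.*

(ii) *If $f=0$, then $\|(y,y_t)\|_{C([0,S];\mathcal H)}\le C_S(\|y\|_{L^2(Q_S)}+\|u\|_{L^2(\Sigma_S)})$.*

**Proof.** (i) Take a smooth concave function $h$ on $[0,\infty[$, constant on $[1,\infty[$, with $h(0)=0$ and $h'(0)=1$. For $\varphi\in C_c^\infty(\mathbb R^N\times]0,S[)$, use $z=\varepsilon h(\operatorname{dist}(x,\Gamma)/\varepsilon)\varphi$ in (3.1). Then $\partial z/\partial\nu=-\varphi$. As $\varepsilon\to0$, we have $z\to0$ in $L^\infty(0,S;H_0^1(\Omega))$ and, since $\int|h''|=1$, also $\|\Box z\|_{L^1(Q_S)}\to\|\varphi\|_{L^1(\Sigma_S)}$. Thus $|\int u\varphi|\le\|y\|_\infty\|\varphi\|_{L^1(\Sigma_S)}$.

(ii) By Theorem 3.2 we may subtract the solution with control $u$ and zero initial state, and so assume $u=0$. Now expand in Dirichlet eigenfunctions and use the inequality $\int_0^S(\alpha\cos kt+\beta\sin kt)^2dt\ge c(\alpha^2+\beta^2)$, which is uniform for $k$ bounded away from zero. △

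Applying (i) to a difference shows that a trajectory determines its control. It also shows that feasible controls are uniformly bounded. Since the constraints are closed and convex, we obtain:

$$
\text{a sequence in }\mathcal K\text{ with bounded initial states has a subsequence converging weakly in }\mathcal K.\tag{3.3}
$$

Hence $\mathcal V$ is closed in $\mathcal H$. By Theorem 3.2, the data of $\mathcal K$ form a closed set as well.

For a smooth solution $v$ of $\Box v=0$ in $\mathbb R^{N+1}$, put

$$
\|v\|_*:=\sup_{x\in\overline\Omega,\ t\in\mathbb R}\Big(\int_t^{t+1}v(x,s)^2ds\Big)^{1/2}.
$$

Lemma 3.3(ii), applied on unit time intervals, gives

$$
\sup_t\|(v(t),v_t(t))\|_{\mathcal H}+\sup_t\|v\|_{L^2(\Gamma\times]t,t+1[)}\le C_*\|v\|_*.\tag{3.4}
$$

**Proposition 3.4 (density of regular trajectories).** *Let $f=0$, and let $a<b$ be constants. If $T=\infty$, then (A3) holds. If $T<\infty$ and $\Omega$ is convex, then the regular trajectories of class $C^\infty(\overline Q)$ are dense in $\mathcal K$.*

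**Proof.** Convex combination with the constant trajectory $(a+b)/2$ creates the margin $\delta$. So it suffices to approximate $y\in\mathcal K$ by continuous, respectively smooth, elements of $\mathcal K$.

If $T=\infty$, average $y(\cdot,t+s)$ against a mollifier supported in $0<s<\varepsilon$. The resulting trajectories $y^\varepsilon$ converge to $y$ in $\mathcal K$. They are continuous in $Q$ by interior elliptic regularity, since $(\partial_t^2+\Delta)y^\varepsilon=2y^\varepsilon_{tt}$ is bounded.

In the second case, compose $y$ with a homothety of ratio $\rho<1$ centered at a point of $Q$. This gives a solution with values in $[a,b]$ on a neighborhood of $\overline Q$, which we mollify. We obtain smooth elements of $\mathcal K$ converging to $y$ in $L^2(Q)$. Their data are bounded by Lemma 3.3 and therefore converge weakly to those of $y$. Mazur's lemma completes the proof. △

## 4 Rank-One Matrices and Closure Rules

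In two space dimensions, the characteristic cone can be identified with the set of rank-one symmetric $2\times2$ matrices. We first work with rational symmetric matrices of large size, and map them to frequencies in Section 5.

Fix a nonempty finite set $I$ and a family $\mathcal F$ of subsets of $I$ that contains $\emptyset$ and $I$ and is closed under intersections. Let $\operatorname{cl}E$ be the smallest member of $\mathcal F$ containing $E$. Distances between finite vectors are taken in the maximum norm.

A *labelled space* is a space $V=\mathbb Q^n$ in which each coordinate carries a label from $I$. The label of a nonzero vector $v$ is that of its last nonzero coordinate. Let $\operatorname{Sym}V$ be the space of rational symmetric $n\times n$ matrices. Its rank-one elements are the nonzero rational multiples of matrices $vv^{\top}$, and they inherit the label of $v$. We enlarge $V$ to $V\oplus V'$ by appending coordinates, and regard $\operatorname{Sym}V$ as the upper left block of $\operatorname{Sym}(V\oplus V')$.

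For subspaces $G_i\subset\operatorname{Sym}V$, $i\in I$, write $G_E:=\sum_{i\in E}G_i$. We call the family $(G_i)$ *separated* if:

**(S1)** every rank-one element of $G_I$ with label $i$ belongs to $G_i$;

**(S2)** for $F\in\mathcal F$, every rank-one element of $G_F$ has its label in $F$.

**Theorem 4.1 (realization of closure rules).** *For every $\delta>0$ there are a labelled space $V$, a separated family $(G_i)$, and rank-one integer matrices $g_{i,1},\dots,g_{i,M}\in G_i$ with label $i$, with the following property. For every subspace $U\subset\operatorname{Sym}V$, the vector*

$$
\Big(\tfrac1M\#\{k\mid g_{i,k}\in U\}\Big)_{i\in I}
$$

*lies within $\delta$ of $\operatorname{conv}\{1_F\mid F\in\mathcal F\}$.*

The proof alternates two operations.

**Lemma 4.2 (adding rank-one matrices).** *For every subspace $H\subset\operatorname{Sym}V$ there are $V'$ and a subspace $G\subset\operatorname{Sym}(V\oplus V')$ such that:*

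(i) *$G\cap\operatorname{Sym}V=H$;*

(ii) *every rank-one element of $G+\operatorname{Sym}V$ lies in $G$ or in $\operatorname{Sym}V$;*

(iii) *there is an infinite sequence of rank-one elements of $G\setminus\operatorname{Sym}V$, any $\dim G$ terms of which span a space containing $H$.*

**Proof.** Identify quadratic forms with linear functionals on symmetric matrices by $q(vv^\top)=q(v)$. Let $q_1,\dots,q_k$ be a basis of the annihilator of $H$, and put $q=(q_1,\dots,q_k)$. Write the elements of $V\oplus V'$ as

$$
z=(v,e,\mu,\kappa,w,r,\sigma),\qquad v,w\in V,\quad e,\mu,\kappa\in\mathbb Q,\quad r\in\mathbb Q^k,\quad\sigma\in\mathbb Q^4.
$$

Consider the homogeneous quadratic equations

$$
\begin{gathered}
ew=\mu v,\qquad e\kappa=\mu^2,\qquad q(w)=\kappa r,\\
(\mu-e)^2+(\kappa-e)^2+|w|^2+|r|^2+|\sigma|^2=e^2,
\end{gathered}\tag{4.1}
$$

$$
q(v)=er.\tag{4.2}
$$

Let $G$ be the common kernel of all the corresponding functionals. On $\operatorname{Sym}V$, those from (4.1) vanish and those from (4.2) reduce to the $q_j$. This proves (i).

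If $zz^\top\in G+\operatorname{Sym}V$, then $z$ satisfies (4.1). Suppose $z\notin V$. The last equation of (4.1) gives $e\ne0$, and we normalize $e=1$. It also excludes $\mu=0$, which would imply $\kappa=0$. Then $\mu^2q(v)=q(w)=\mu^2r$ gives (4.2). This proves (ii).

For (iii), let $\mathcal M$ be the set of real solutions

$$
z=(v,1,\mu,\mu^2,\mu v,q(v),\sigma)
$$

of (4.1), with $(v,\mu)$ in a small open ball about $(0,1)$. For each $(v,\mu)$, the variable $\sigma$ runs over a three-sphere of positive radius. Thus $\mathcal M$ is a connected real analytic manifold. Its rational points are dense. Indeed, for rational $(v,\mu)$ the sphere has a rational point by Lagrange's four-square theorem, and then a dense set of them by stereographic projection.

We claim that a quadratic form $P$ vanishing on $\mathcal M$ annihilates $H$. Average $P$ over the spheres, and eliminate the resulting multiple of $|\sigma|^2$ by the last equation of (4.1). This gives a quadratic form $P'$, independent of $\sigma$, with $P'|_V=P|_V$ and

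$$
P'(v,1,\mu,\mu^2,\mu v,q(v))=0
$$

on a ball, hence identically. Put $\mu=0$ and collect the terms of degree two in $v$. We find that $P|_V$ is a linear combination of the $q_j$, as claimed.

Now take finitely many subspaces of $\operatorname{Sym}(V\oplus V')$, none containing $H$. For each, choose a functional vanishing on it but not on $H$. By the claim and analyticity, the product of the corresponding quadratic forms is not identically zero on $\mathcal M$. Hence there is a rational $z\in\mathcal M$ with $zz^\top$ outside all these subspaces.

We can therefore choose a sequence of such matrices in which each term avoids every span of earlier terms that does not contain $H$. If $\dim G$ terms spanned a space not containing $H$, they would be linearly independent. They would then span $G\supset H$, a contradiction. △

Suppose that $(G_i)$ is separated. Apply the lemma to $H=G_i$ for one index $i$, give all new coordinates the label $i$, and replace $G_i$ by $G$. *The new family is separated.* Indeed, $G_F$ is unchanged if $i\notin F$. If $i\in F$, a rank-one element of the new $G_F$ either lies in $\operatorname{Sym}V$, and then in the old $G_F$ by (i), or has label $i$ and lies in $G$ by (ii).

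**Lemma 4.3 (sharing a subspace).** *Let $(G_i)$ be separated, and let $j\in\operatorname{cl}E$. After enlarging $V$, there is a separated family $(G_i')$ with $G_i\subset G_i'$ for all $i$ and $G_j\subset G'_E$.*

**Proof.** The set $E$ is nonempty; fix $e_0\in E$. For $h=(h_e)\in(G_j)^E$, let $\Xi(h)$ be the block diagonal matrix whose first block is $h_{e_0}\in\operatorname{Sym}V$ and whose remaining blocks are the differences $h_e-h_{e_0}$, each repeated twice. Label the new coordinates arbitrarily. Put

$$
G_e':=G_e+\{\Xi(h)\mid h\text{ is supported at }e\}\quad(e\in E),\qquad G_i':=G_i\quad(i\notin E).
$$

Constant families $h$ show that $G_j\subset G_E'$.

Let $F\in\mathcal F$. An element of $G'_F$ has the form $g+\Xi(h)$, with $g\in G_F$ and $h$ supported in $E\cap F$. If it has rank one, the repeated blocks vanish, so $h$ is constant. Then either $h=0$, or $E\subset F$ and hence $j\in F$. In both cases the element lies in $G_F$. Thus (S1) and (S2) persist. △

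**Proof of Theorem 4.1.** Start with $V=\mathbb Q$, labelled arbitrarily, and $G_i^0=\{0\}$. We perform $K$ rounds. In round $k$, first apply Lemma 4.3 successively to all pairs $(E,j)$ with $j\in\operatorname{cl}E$. This gives a separated family $(H_i^k)$ with

$$
G_j^{k-1}\subset H_E^k\quad\text{whenever } j\in\operatorname{cl}E.\tag{4.3}
$$

Then apply Lemma 4.2 successively to each $H_i^k$. This gives a separated family $(G_i^k)$ and, for each $i$, a sequence in $G_i^k$ as in (iii), with label $i$.

Put $G_i:=G_i^K$, and let $D$ be the dimension of the final space $\operatorname{Sym}V$. The list for $i$ consists of the first $M'\ge D$ terms of each of its $K$ sequences, rescaled to have integer entries. Thus $M=KM'$.

Given $U$, let $E_k$ be the set of those $i$ for which at least $D$ of the $M'$ terms from round $k$ lie in $U$. Let $k<K$. For $i\in E_{k+1}$ we have $H_i^{k+1}\subset U$. By (4.3), $G_j^k\subset U$ for all $j\in\operatorname{cl}E_{k+1}$. Hence

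$$
E_{k+1}\subset\operatorname{cl}E_{k+1}\subset E_k .
$$

For all but at most $|I|+1$ values of $k\in\{1,\dots,K\}$, we therefore have $k<K$ and $E_k=E_{k+1}\in\mathcal F$. For such $k$, the proportion of terms from round $k$ lying in $U$ is one if $i\in E_k$, and is less than $D/M'$ otherwise. The distance in the theorem is thus at most $(|I|+1)/K+D/M'$. Choose first $K$ and then $M'$ large. △

## 5 Oscillating Profiles

Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}\subset\mathbb R^N$. A *trigonometric sum* is a real-valued finite linear combination of functions $e^{i(\tau t-\xi\cdot x)}$ with frequencies $(\tau,\xi)\in\mathbb R\times\mathbb R^2$. The constant term of such a sum $h$ is denoted by $\langle h\rangle$.

In the next theorem, the $\Phi_j$ are the components of the perturbing wave. The $\Psi_j$ and $m_r$ will be used to test competing waves.

**Theorem 5.1 (profiles with prescribed interactions).** *Let $\mathcal J$ be a nonempty finite set, and let $\omega_j\in\mathbb R^2$, $j\in\mathcal J$, be unit vectors. Let $(R_r)$ be a nonempty finite family of subsets of $\mathcal J$ with positive integer weights $W_r$, and let $\varepsilon>0$. Then there is a constant $B$ such that, for every $\eta>0$, there are trigonometric sums $\Phi_j,\Psi_j,m_r$ with the following properties.*

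(a) *The frequencies of $\Phi_j$ and $\Psi_j$ have the form $\tau(1,\omega)$ with $\tau\ne0$, $|\omega|=1$, and $|\omega-\omega_j|\le\eta$. Distinct frequencies have distinct $\tau$. In each of these sums, the moduli of the coefficients add up to at most $B$.*

(b) *One has $m_r\ge0$, and all frequencies of $m_r-1-W_r\sum_{j\in R_r}\Psi_j$ satisfy $|\tau|\ne|\xi|$.*

(c) *At every point, the vector $(\Phi_j)_{j\in\mathcal J}$ lies within $\varepsilon$ of*

$$
\operatorname{conv}\big(\{0\}\cup\{W_r1_{R_r}\}_r\big)+\mathbb R\,1_{\mathcal J}.
$$

(d) *One has $\langle\Phi_j^2\rangle\le\varepsilon^2$ and $|\langle m_r\Phi_j\rangle-W_r1_{R_r}(j)|\le\varepsilon$.*

We need a continuous substitute for the indicator of a point in $\mathbb T:=\mathbb R/2\pi\mathbb Z$. All tori carry their normalized Haar measures.

**Lemma 5.2 (a pulse compatible with linear relations).** *Let $(g_\alpha)$ be a finite family in $\mathbb Z^D\setminus\{0\}$, and let $\delta>0$. There is a real trigonometric polynomial $\psi$ on $\mathbb T$ with mean zero, $|\psi(0)-1|\le\delta$, and $\|\psi\|_{L^2}\le\delta$, having the following property. For every $\theta\in\mathbb T^D$, the vector $(\psi(g_\alpha\cdot\theta))_\alpha$ lies within $\delta$ of the convex hull of the vectors $(1_U(g_\alpha))_\alpha$, where $U$ runs over the subspaces of $\mathbb Q^D$.*

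**Proof.** There are integers $C_2>C_1\ge1$ such that, whenever $g_\alpha$ lies in the span of a subfamily, one has $C_1g_\alpha=\sum n_\beta g_\beta$ over that subfamily, with integers $n_\beta$ and $\sum|n_\beta|<C_2$. For $\gamma>0$ put

$$
O_l:=\{s\in\mathbb T\mid\operatorname{dist}(C_1^ls,0)<\gamma C_2^l\}.
$$

Then $\overline{O_l}\subset O_{l+1}$. Choose continuous functions $\psi_l$ with $1_{O_l}\le\psi_l\le1_{O_{l+1}}$, and set $\psi^*:=\frac1n\sum_{l=1}^n\psi_l$.

Fix $\theta$, and let $E_l:=\{\alpha\mid g_\alpha\cdot\theta\in O_l\}$ and $U_l:=\operatorname{span}\{g_\alpha\mid\alpha\in E_l\}$. By the choice of $C_1$ and $C_2$,

$$
E_l\subset\{\alpha\mid g_\alpha\in U_l\}\subset E_{l+1}.
$$

Whenever $E_l=E_{l+1}$, it follows that $\psi_l(g_\alpha\cdot\theta)=1_{U_l}(g_\alpha)$ for all $\alpha$. The number of other indices $l$ is at most the size of the family. Hence $\psi^*$ has the convex hull property with $\delta/2$ when $n$ is large, whatever $\gamma$ is.

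Now take $\gamma$ small. Then $O_{n+1}$ has small measure, so the mean and the $L^2$ norm of $\psi^*$ are small, while $\psi^*(0)=1$. Subtract the mean and take a Fejér sum of high order. △

**Proof of Theorem 5.1.** *Step 1: the closure rules.* Let $L$ be a common multiple of the $W_r$ with $L\ge2W_r$ and $W_r^2/L\le\varepsilon/2$ for all $r$. Put

$$
\Pi:=\prod_r\{1,\dots,L/W_r\},\qquad I:=\mathcal J\times\Pi,\qquad F_{r,k}:=R_r\times\{s\in\Pi\mid s_r=k\}.
$$

Let $\mathcal F$ consist of $I$, the sets $F_{r,k}$ with $1\le k\le L/W_r$, and all subsets of intersections $F_{r,k}\cap F_{r',k'}$ with $(r,k)\ne(r',k')$. It contains $\emptyset$ and is closed under intersections. The linear map

$$
\Theta:\mathbb R^I\to\mathbb R^{\mathcal J},\qquad(\Theta h)_j:=\frac L{|\Pi|}\sum_{s\in\Pi}h_{(j,s)},
$$

has norm $L$. It sends $1_I$ to $L1_{\mathcal J}$ and $1_{F_{r,k}}$ to $W_r1_{R_r}$. It sends the indicators of all other members of $\mathcal F$ to vectors of norm at most $\varepsilon/2$.

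*Step 2: functions on a torus.* Put $\delta:=\varepsilon/(4L)$ and apply Theorem 4.1. Identify $\operatorname{Sym}V$ with $\mathbb Q^D$ through the upper triangular entries, and apply Lemma 5.2 to the family $(g_{i,k})$. Define

$$
\varphi_i(\theta):=\frac1M\sum_{k=1}^M\psi(g_{i,k}\cdot\theta),\qquad\theta\in\mathbb T^D.
$$

The vector $(\varphi_i(\theta))_i$ always lies within $2\delta$ of $\operatorname{conv}\{1_F\mid F\in\mathcal F\}$. Moreover, $\|\varphi_i\|_{L^2}\le\delta$ and $|\varphi_i(0)-1|\le\delta$. The frequencies of $\varphi_i$ lie in the set $\Lambda_i$ of rank-one integer matrices of $G_I$ with label $i$.

Let $\sum_g\kappa(g)e^{ig\cdot\theta}$ be a product Fejér kernel on $\mathbb T^D$, and put

$$
\rho_i:=\sum_{g\in\Lambda_i}\kappa(g)e^{ig\cdot\theta},\qquad
\mu_F:=\sum_{g\in G_F\cap\mathbb Z^D}\kappa(g)e^{ig\cdot\theta}\quad(F\in\mathcal F).
$$

We have $\mu_F\ge0$, since $\mu_F$ is the average of the translates of the kernel over the annihilator of $G_F\cap\mathbb Z^D$. By (S1) and (S2), the rank-one integer matrices in $G_F$ form the disjoint union $\bigcup_{i\in F}\Lambda_i$. Hence all frequencies of $\mu_F-1-\sum_{i\in F}\rho_i$ have rank at least two. For the same reason,

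$$
\int_{\mathbb T^D}\mu_F\varphi_i=1_F(i)\sum_g\kappa(g)\widehat\varphi_i(g).
$$

We fix the order of the kernel so large that the last sum is within $2\delta$ of one for every $i$. Now set

$$
(\Phi_j)_j:=\Theta\big((\varphi_i)_i\big),\qquad
\Psi_j:=\frac1L\sum_{s\in\Pi}\rho_{(j,s)},\qquad
m_r:=\frac{W_r}L\sum_{k=1}^{L/W_r}\mu_{F_{r,k}}.
$$

These functions satisfy (c) and (d), with means taken over $\mathbb T^D$. They satisfy (b) with "rank at least two" in place of $|\tau|\ne|\xi|$. We fix $B$ at this point. Note that $\eta$ has not been used.

*Step 3: passage to space-time.* Let $V=\mathbb Q^n$ and identify $\mathbb R^2$ with $\mathbb C$. For $\zeta=p+iq\in\mathbb C^n$ define

$$
\tau(g):=\overline\zeta^{\top}g\,\zeta\in\mathbb R,\qquad\xi(g):=\zeta^\top g\,\zeta\in\mathbb C.
$$

Then

$$
\tau(g)^2-|\xi(g)|^2=4\big[(p^\top gp)(q^\top gq)-(p^\top gq)^2\big].\tag{5.1}
$$

If $g$ is a nonzero multiple of $vv^\top$ and $\zeta^\top v\ne0$, then $\xi(g)=\tau(g)\omega$ with $\omega=(\zeta^\top v)^2/|\zeta^\top v|^2$.

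Take $\zeta_k=\varrho^k\sqrt{\omega_j}$ when the $k$th coordinate has label $(j,s)$. If $v$ has label $(j,s)$, then $\omega\to\omega_j$ as $\varrho\to\infty$. Fix $\varrho$ so that $|\omega-\omega_j|<\eta$ for the finitely many frequencies of $\Phi_j$ and $\Psi_j$, for every $j$. Keeping these inequalities, perturb $\zeta$ so that the entries of $p$ and $q$ become algebraically independent over $\mathbb Q$.

As polynomials in $(p,q)$ with rational coefficients, $\tau(g)$ is nonzero for $g\ne0$, and (5.1) is nonzero when $g$ has rank at least two. Therefore $\tau$ is injective on $\mathbb Z^D$, and $|\tau(g)|\ne|\xi(g)|$ whenever $g$ has rank at least two.

Compose the functions of Step 2 with the linear map $\theta(x,t)$ defined by $g\cdot\theta(x,t)=\tau(g)t-\xi(g)\cdot x$. By the injectivity of $\tau$, means over the torus become constant terms. This gives (a)–(d). △

## 6 Blocking Waves

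A *density* is a nonnegative smooth function with compact support and integral one. A *Gevrey density* is a density $\phi$ satisfying $|\partial^\alpha\phi|\le C^{|\alpha|+1}(|\alpha|!)^{3/2}$ for all $\alpha$. Gevrey densities with arbitrarily small supports exist.

The next theorem produces a small wave that nearly reaches a prescribed height $A$, as seen by a density $m$. At the same time, no bounded change of the control can appreciably distinguish $m$ from a prescribed density $\phi$.

**Theorem 6.1 (blocking waves).** *Assume (A1). Let $\phi$ be a Gevrey density supported in $Q_S$, let $A\in C_c(\Omega\times\mathbb R)$ be nonnegative, and let $\varepsilon>0$. There are a smooth solution $v$ of $\Box v=0$ in $\mathbb R^{N+1}$ and a density $m$ supported in $\operatorname{supp}\phi$ such that*

$$
-\varepsilon\le v\le A+\varepsilon\ \text{ on }\overline\Omega\times\mathbb R,\qquad\|v\|_*\le\varepsilon,\qquad\int m(A-v)\le\varepsilon,\tag{6.1}
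$$

$$
\Big|\int(m-\phi)\,d\,\Big|\le\varepsilon\|d\|_{L^\infty(Q_S)}\quad\text{for all }d\in Z_S.\tag{6.2}
$$

**Proof.** It suffices to obtain these inequalities with $4\varepsilon$ in place of $\varepsilon$.

*Step 1: decomposition of $A$.* For $\xi\in\mathbb R^N$, let $\xi'$ be its projection on $\mathbb R^2$. Consider the functions $h(t-\xi\cdot x)$, where $|\xi'|>1$, $h$ is real, and $\widehat h\in C_c^\infty(\mathbb R)$. They span a dense subspace of $C_0(\overline\Omega\times\mathbb R)$.

Indeed, if a finite measure on $\overline\Omega\times\mathbb R$ annihilates them, it annihilates $e^{i\sigma(t-\xi\cdot x)}$ for all real $\sigma$ and all $\xi$ with $|\xi'|>1$. Since $\Omega$ is bounded, this integral is analytic in $\xi$, so it vanishes for all $\xi$. Hence the measure is zero.

We may therefore choose

$$
A':=\sum_{p=1}^Ph_p(t-\xi_p\cdot x),\qquad|A-A'|\le\varepsilon\ \text{ on }\overline\Omega\times\mathbb R.
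$$

*Step 2: directions and amplitudes.* Let $n$ be a large integer, and put $\beta_l:=1+l/n$. Let $\mathcal J$ be the set of triples $(p,l,\pm)$ with $1\le p\le P$ and $0\le l\le n$. Let $\omega_{p,l,\pm}$ be the two unit vectors of $\mathbb R^2$ satisfying $\beta_l\xi_p\cdot\omega=1$. Define

$$
c_{p,l,\pm}:=\pm(-1)^l\binom nl h_p(t-\beta_l\xi_p\cdot x),\qquad X_j:=\partial_t+\omega_j\cdot\nabla .
$$

We use three kinds of subsets of $\mathcal J$:

$$
\begin{aligned}
R_0&:=\{(p,0,+)\mid1\le p\le P\}, & W_0&:=1,\\
R_p&:=\{(p,l,+)\mid0\le l\le n\}, & W_p&:=\lceil n^{3n/4}\rceil,\\
R_{p,l}&:=\{(p,l,+),(p,l,-)\}, & W_{p,l}&:=W',
\end{aligned}
$$

where the integer $W'$ is chosen below. Writing $c(R):=\sum_{j\in R}c_j$, we have on $\overline\Omega\times\mathbb R$

$$
c(R_0)=A',\qquad c(R_{p,l})=0,\qquad c(\mathcal J)=0,\qquad|c(R_p)|\le(C/n)^n,\tag{6.3}
$$

with $C$ independent of $n$. The last bound holds because $c(R_p)$ is an $n$th difference of $h_p$ with step $\xi_p\cdot x/n$, and $\|h_p^{(n)}\|_\infty$ grows at most exponentially in $n$.

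*Step 3: an adjoint identity.* We construct functions $\chi_r,q_j\in\mathcal D_S$ such that

$$
1_{R_0}(j)\,\phi=\sum_{r\ne0}1_{R_r}(j)\,\chi_r+X_jq_j\quad\text{for every }j\in\mathcal J.\tag{6.4}
$$

On $\mathcal D_S$, the operator $\partial_t$ has the inverse $\partial_t^{-1}\chi=-\int_t^S\chi$. Put $Y_p:=|\xi_p'|^{-2}(\xi_p'\cdot\nabla)\,\partial_t^{-1}$. The midpoint of $\omega_{p,l,+}$ and $\omega_{p,l,-}$ is $\xi_p'/(\beta_l|\xi_p'|^2)$. Therefore

$$
\tfrac{\beta_l}2\,(X_{p,l,+}+X_{p,l,-})\,\partial_t^{-1}=\beta_l+Y_p.\tag{6.5}
$$

The polynomial $\pi(s):=\frac{n^n}{n!}\prod_{l=1}^n(s+\beta_l)$ satisfies $\pi(-\beta_l)=\delta_{l0}$ for $0\le l\le n$. Hence $\delta_{l0}-\pi(s)=(s+\beta_l)\pi_l(s)$ for some polynomials $\pi_l$. Set

$$
\chi_p:=\pi(Y_p)\phi,\qquad q_{p,l,\pm}:=\pm\tfrac{\beta_l}2\,\partial_t^{-1}\pi_l(Y_p)\phi,\qquad\chi_{p,l}:=X_{p,l,-}\,q_{p,l,+}.
$$

By (6.5),

$$
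\delta_{l0}\phi=\chi_p+\chi_{p,l}+X_{p,l,+}q_{p,l,+},\qquad0=\chi_{p,l}+X_{p,l,-}q_{p,l,-}.
$$

This is (6.4).

The norm of $\partial_t^{-k}$ on $L^1(Q_S)$ is at most $S^k/k!$. The Gevrey bound thus gives $\|Y_p^k\phi\|_{L^1}\le C^{k+1}(k!)^{1/2}$. The coefficients of $\pi$ are positive and add up to at most $(3e)^n$. Hence $\|\chi_p\|_{L^1}\le C^nn^{n/2}$, with a new constant $C$ independent of $n$. In view of (6.3), we can fix first $n$ and then $W'$ so large that

$$
W_p|c(R_p)|\le\varepsilon\ \text{ on }\overline\Omega\times\mathbb R\quad(1\le p\le P),\qquad\sum_{r\ne0}\frac{\|\chi_r\|_{L^1(Q_S)}}{W_r}\le\varepsilon.\tag{6.6}
$$

*Step 4: an approximate wave.* Apply Theorem 5.1 with an accuracy $\varepsilon_1$ such that $\varepsilon_1\sum_j\|c_j\|_\infty\le\varepsilon$. This fixes $B$, while $\eta$ remains free. For a trigonometric sum $h$, write $h^\lambda(x,t):=h(\lambda x,\lambda t)$. From now on, constants $C$ are independent of $\eta$ and $\lambda$, and $o(1)$ refers to $\lambda\to\infty$ with $\eta$ fixed. Put

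$$
\tilde v:=\sum_jc_j\Phi_j^\lambda .
$$

Property (c), together with (6.3) and (6.6), gives

$$
-2\varepsilon\le\tilde v\le A+2\varepsilon\quad\text{on }\overline\Omega\times\mathbb R.\tag{6.7}
$$

The time frequencies of $\Phi_j$ are distinct, so $\int_t^{t+1}(\Phi_j^\lambda)^2\to\langle\Phi_j^2\rangle$ uniformly in $(x,t)$. By the Riemann–Lebesgue lemma,

$$
\int\phi\,m_0^\lambda\,(A-\tilde v)\to\int\phi A-\sum_j\langle m_0\Phi_j\rangle\int\phi\,c_j .
$$

Property (d) now yields

$$
\|\tilde v\|_*\le\varepsilon+o(1),\qquad\int\phi\,m_0^\lambda\,(A-\tilde v)\le2\varepsilon+o(1).\tag{6.8}
$$

*Step 5: an exact wave.* Each amplitude has the form $c_j=\int\gamma_j(\sigma)e^{i\sigma(t-k_j\cdot x)}d\sigma$, with $\gamma_j\in C_c^\infty(\mathbb R)$ and $k_j\cdot\omega_j=1$. Thus $\tilde v$ is a superposition of exponentials

$$
e^{i(\lambda\tau+\sigma)(t-\tilde\omega\cdot x)},\qquad\tilde\omega:=\omega+\frac\sigma{\lambda\tau+\sigma}(k_j-\omega),
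$$

where $\tau(1,\omega)$ is a frequency of $\Phi_j$. The total mass of the coefficients is at most $B\sum_j\|\gamma_j\|_{L^1}$. Moreover,

$$
|\lambda\tau+\sigma|\,\big||\tilde\omega|-1\big|=|\sigma|\,|k_j\cdot\omega-1|+o(1)\le C\eta+o(1).
$$

Replace each $\tilde\omega$ by $\tilde\omega/|\tilde\omega|$ and take the real part. This gives a smooth function $v$ with $\Box v=0$. The time frequencies are unchanged and $\Omega$ is bounded, so

$$
\sup_{\overline\Omega\times\mathbb R}|v-\tilde v|\le C\eta+o(1).\tag{6.9}
$$

*Step 6: testing a change of control.* Let $d\in Z_S$ with $\|d\|_\infty\le1$. All estimates below are uniform in such $d$, and all integrals are over $Q_S$. For $\chi\in\mathcal D_S$ and $e_\lambda:=e^{i\lambda(\tau t-\xi\cdot x)}$, formula (3.2) applied to $\chi e_\lambda$ reads

$$
\int d\,e_\lambda\big[\lambda^2(|\xi|^2-\tau^2)\chi+2i\lambda(\tau\partial_t+\xi\cdot\nabla)\chi+\Box\chi\big]=0.
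$$

If $|\tau|\ne|\xi|$, it follows that $\int d\,e_\lambda\chi=o(1)$. If $\xi=\tau\omega$ with $\tau\ne0$ and $|\omega|=1$, it follows that $\int d\,e_\lambda(\partial_t+\omega\cdot\nabla)\chi=o(1)$. Properties (b) and (a) therefore give

$$
\int d\,\chi\,(m_r^\lambda-1)=W_r\sum_{j\in R_r}\int d\,\chi\,\Psi_j^\lambda+o(1),\tag{6.10}
$$

$$
\Big|\int d\,\Psi_j^\lambda\,X_jq_j\Big|\le B\eta\|\nabla q_j\|_{L^1}+o(1).\tag{6.11}
$$

Multiply (6.4) by $d\,\Psi_j^\lambda$, integrate, and sum over $j$. Using (6.10) and (6.11), we get

$$
\Big|\int d\,\phi\,(m_0^\lambda-1)\Big|\le\sum_{r\ne0}\frac1{W_r}\Big|\int d\,\chi_r\,(m_r^\lambda-1)\Big|+C\eta+o(1).
$$

Since $m_r\ge0$ and $\langle m_r\rangle=1$, each integral on the right has modulus at most $\int|\chi_r|(m_r^\lambda+1)=2\|\chi_r\|_{L^1}+o(1)$. By (6.6),

$$
\Big|\int d\,\phi\,(m_0^\lambda-1)\Big|\le2\varepsilon+C\eta+o(1).\tag{6.12}
$$

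Fix $\eta$ so that $C\eta\le\varepsilon$ in (6.9) and (6.12). Put $m:=\phi m_0^\lambda/\int\phi m_0^\lambda$, where the denominator tends to one. For large $\lambda$, estimates (6.7)–(6.9) and (6.12) give (6.1) and (6.2) with $4\varepsilon$. △

## 7 Proofs of the Main Results

Fix a Gevrey density, and let $\mathcal G$ be the countable family of its normalized rational dilates and translates that are supported in $Q$. Mollifications of a bounded function are continuous and converge to it a.e. Hence, for every nonempty open set $O\subset Q$ and every $d\in L^\infty(O)$,

$$
\operatorname*{ess\,sup}_Od=\sup\Big\{\int\phi\,d\ \Big|\ \phi\in\mathcal G,\ \operatorname{supp}\phi\subset O\Big\}.\tag{7.1}
$$

Let $\phi\in\mathcal G$, let $S$ be rational with $\operatorname{supp}\phi\subset Q_S$, and let $k\ge1$ be an integer. Define $\mathcal U^+(\phi,S,k)$ as the set of $y\in\mathcal K$ for which there is a density $m$, supported in $\operatorname{supp}\phi$ and satisfying (6.2) with $\varepsilon=1/k$, such that

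$$
\int m\,(b-y)<1/k .
$$

Define $\mathcal U^-(\phi,S,k)$ in the same way with $y-a$ in place of $b-y$. Enumerate all these sets as $\mathcal U_1,\mathcal U_2,\dots$, and put $\mathcal U:=\bigcap_n\mathcal U_n$. Condition (6.2) does not involve $y$. Therefore $\mathcal K\setminus\mathcal U_n$ is closed under weak convergence, and in particular $\mathcal U_n$ is open in $\mathcal K$.

**Lemma 7.1 (criterion for rigidity).** *Every $y\in\mathcal U$ is rigid.*

**Proof.** Let $d\in Z_S$, let $O\subset Q_S$ be open, and let $\phi\in\mathcal G$ be supported in $O$. Choose a rational $S'\le S$ with $\operatorname{supp}\phi\subset Q_{S'}$. Since $y\in\mathcal U^+(\phi,S',k)$, the corresponding density $m$ gives

$$
\operatorname*{ess\,sup}_O\,(y+d-b)\ge\int m\,(y+d-b)\ge\int\phi\,d-\frac{1+\|d\|_\infty}k .
$$

Let $k\to\infty$ and use (7.1). The opposite inequality holds because $y\le b$. This proves the first identity in (2.1), and the second is symmetric. △

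**Proof of Theorem 2.2.** We first show that, for each $n$, a regular trajectory $w$ can be turned into a regular element of $\mathcal U_n$ by adding a smooth wave with arbitrarily small norm $\|\cdot\|_*$.

Let $\delta$ be the margin of $w$, and suppose that $\mathcal U_n=\mathcal U^+(\phi,S,k)$. Take any $0<\varepsilon'<\min\{\delta/2,1/(3k)\}$, and a cutoff $\vartheta\in C_c(Q)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $\operatorname{supp}\phi$. Apply Theorem 6.1 with accuracy $\varepsilon'$ and

$$
A:=\vartheta\,(b-w-2\varepsilon').
$$

Then $a+\delta-\varepsilon'\le w+v\le b-\varepsilon'$, so $w+v$ is regular. Moreover, $\int m(b-w-v)\le3\varepsilon'<1/k$, so $w+v\in\mathcal U_n$. For $\mathcal U^-(\phi,S,k)$, take $A:=\vartheta\,(w-a-2\varepsilon')$ and use $w-v$.

Starting from $w_0:=w$, construct in this way regular trajectories $w_n=w_{n-1}+v_n\in\mathcal U_n$. Once $w_n$ is chosen, there is $r_n>0$ such that every $y\in\mathcal K$ with $\sup_t\|y(t)-w_n(t)\|_{L^2(\Omega)}\le r_n$ belongs to $\mathcal U_n$. We require at each step that

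$$
C_*\|v_n\|_*\le2^{-n}\min\{\varepsilon,r_1,\dots,r_{n-1}\}.
$$

By (3.4), the sequence $(w_n)$ converges to some $y\in\mathcal K$ that satisfies the stated estimates and belongs to every $\mathcal U_n$. It is rigid by Lemma 7.1. △

**Proof of Theorem 2.3.** The preceding proof shows that the closure of the $G_\delta$ set $\mathcal U$ contains all regular trajectories. By (A3), $\mathcal U$ is dense in $\mathcal K$.

Let $\mathcal V_n$ be the set of initial states of the elements of $\mathcal K\setminus\mathcal U_n$. It is closed by (3.3). A state in $\mathcal V\setminus\bigcup_n\mathcal V_n$ has all its feasible trajectories in $\mathcal U$. Conversely, the initial state of $y\in\mathcal U$ has no other feasible trajectory, so it lies in no $\mathcal V_n$. Thus the initial states of $\mathcal U$ form the $G_\delta$ set $\mathcal V\setminus\bigcup_n\mathcal V_n$. This set is dense in $\mathcal V$ because $\mathcal U$ is dense in $\mathcal K$. △

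**Proof of Theorem 2.4.** Existence and uniqueness follow from (3.3), weak lower semicontinuity, and strict convexity in $u$.

By Theorem 2.3 and a diagonal argument, it suffices to approximate a rigid trajectory $y$, with control $u$. Take $w_n\in\mathcal K_0$ converging to $y$, and let $(\bar y_n,\bar u_n)$ be optimal for the initial state of $w_n$. By (3.3) and rigidity, $\bar y_n$ converges weakly to $y$. Hence $\liminf J_0(\bar y_n)\ge J_0(y)$. Comparison with $w_n$ gives $\limsup J(\bar y_n,\bar u_n)\le J(y,u)$. It follows that $\limsup\|\bar u_n\|_{L^2(\Sigma)}\le\|u\|_{L^2(\Sigma)}$, so $\bar u_n\to u$ strongly.

Consequently, the cost of every feasible trajectory is a limit of optimal values at states converging to its initial state. If a state admits two feasible controls, one of them is not optimal, and the optimal value is discontinuous there. △

**Proof of Theorem 2.5.** The space $\mathcal E$ is complete by Lemma 3.3. Let $\mathcal E_n$ be the set of $y\in\mathcal E$ for which there is $d\in Z_{n+1}$ with $\|d\|_\infty\le n$ and $y+d=0$ in $\Omega\times]n,n+1[$. If a bounded solution with the initial state of $y$ reaches rest, we continue it by zero and see that $y\in\mathcal E_n$ for large $n$. By Baire's theorem, it suffices to show that each $\mathcal E_n$ is nowhere dense.

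Fix a Gevrey density $\phi$ supported in $\Omega\times]n,n+1[$, and $A\in C_c(\Omega\times\mathbb R)$ with $0\le A\le1$ and $A=1$ on $\operatorname{supp}\phi$. For $0<\varepsilon<1$, take $v$ and $m$ from Theorem 6.1 with $S=n+1$. By (6.2),

$$
\Big|\int(m-\phi)\,y\Big|\le n\varepsilon\quad\text{for all }y\in\overline{\mathcal E_n}.
$$

By (6.1), $\|v\|_{\mathcal E}\le2$ and $\int(m-\phi)v\ge1-C\varepsilon$, with $C$ independent of $\varepsilon$.

Suppose that $\overline{\mathcal E_n}$ contains the closed ball with center $y$ and radius $2\delta$. Comparing $y$ and $y+\delta v$ gives $\delta(1-C\varepsilon)\le2n\varepsilon$, which is false for small $\varepsilon$. △
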